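# On Pan-Private Longest Increasing Subsequence Computation: Nearly Tight Approximation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of the longest increasing subsequence (LIS) measures the trend of a data stream, and several mechanisms release it with differential privacy. They protect their output, but their memory holds raw stream values. In this paper, we ask how well the LIS can be approximated when the memory must also be private against one intrusion, that is, under event-level pan-privacy. Let $T$ be the length of the stream and $\varepsilon\le1$ the privacy parameter. For alphabets of polynomial size, we give a pure pan-private algorithm with approximation ratio $O(\varepsilon^{-1}\log T(\log\log T)^2)$ and additive error 1. For alphabets of size at least $T$ and $\varepsilon\ge1/\mathrm{polylog}\,T$, we prove that ratio $\Omega(\varepsilon^{-1}\log T)$ is necessary, even with additive error $T^{0.99}$ and $(\varepsilon,T^{-2})$-privacy. In the same setting, a purely additive estimate must err by $\Omega(T/\log T)$, whereas error $O(1/\varepsilon)$ suffices when the memory is not protected. Our algorithm runs Patience Sorting on piles made of randomly growing trees. Our lower bounds treat the updates of an arbitrary private memory as linear operators.

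## 1 Introduction

Financial and medical monitors read sensitive streams over long periods. Bonomi and Xiong [4] proposed to track the trend of such a stream by releasing the length of its longest increasing subsequence under differential privacy. Their mechanisms are built on Patience Sorting, which keeps the top element of each of a row of piles. These elements are actual prices or measurements, so a breach or a subpoena exposes them regardless of the noise in the output.

For counts this problem has a cheap remedy. A counter that starts from a noisy value has a private memory, and algorithms with this property are called *pan-private* [12]. In this paper, we ask whether the piles can be protected as well, and at what price.

Two obstacles arise. First, Patience Sorting compares each element with earlier ones, and a private memory cannot retain an earlier element. Second, it overwrites its piles, which erases any noise stored in them. We show that these obstacles cost a logarithmic factor and little more.

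**Our Contributions.** We consider streams of length $T$ over an alphabet of size $N$, with privacy parameter $0<\varepsilon\le1$.

- We design a variant of Patience Sorting whose memory, including all past estimates, is $\varepsilon$-differentially private at any one time. It tracks the LIS of every prefix within a factor $O(\varepsilon^{-1}\log(NT)\log\log(NT))$ and additive error 1 (Theorems 3 and 6). Its memory is polynomial in $N$ and $T$.
- At the cost of one more factor $\log\log(NT)$, we obtain a single final estimate that is private jointly with the memory at any one time. This is pan-privacy in the standard sense (Theorem 7).
- For $N\ge T$ and $\delta\le T^{-2}$, we prove that an algorithm with $(\varepsilon,\delta)$-private memory and additive error $\kappa$ has ratio $\Omega(\varepsilon^{-1}\log(T/\kappa))$. This holds for all $1\le\kappa\le T/\mathrm{poly}(\varepsilon^{-1}\log T)$ (Theorem 11).
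- Under the same assumptions on $N$ and $\delta$, we prove that a purely additive estimate has error $\Omega(T/\log T)$ (Theorem 12).

The binary decomposition of [4] loses a factor of order $\log(T/LIS)$ by adding up the LIS of blocks. Later mechanisms avoid this loss [13, 14]. Our results show that a loss of the same form is unavoidable once the memory is protected.

Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 present the algorithms, and Section 6 proves the lower bounds. Section 7 summarizes the results and Section 8 concludes.

## 2 Related Work

We group earlier work into three categories.

**Private Ordered Statistics.** The LIS has sensitivity 1, so the Laplace mechanism [10] releases it once with error $O(1/\varepsilon)$. Blocki et al. [3] privatize small-space approximations of it. Under continual observation [6, 11], the study of the LIS began in [4]. The mechanism of Fichtenberger et al. [13] for monotone statistics gives ratio $1+\gamma$ with polylogarithmic additive error, and Gogate et al. [14] obtain such a guarantee in sublinear space. None of these works protects the memory.

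**Pan-Private Statistics.** Dwork et al. [12] introduced pan-privacy for counting problems. Mir et al. [16] gave sketching algorithms and a square-root lower bound on the additive error of distinct counts. Amin et al. [2] formulated the event-level definition that we use. They also showed that pure pan-privacy against two intrusions is equivalent to sequentially interactive local privacy. Cheu and Ullman [8] proved strong lower bounds for independent samples from high-dimensional distributions. In our hard streams each position takes only two possible values, and the difficulty comes from relations between positions. We know of no earlier result on the pan-private LIS.

**Techniques.** Our trees are noisy versions of digital search trees [9]. Section 5 uses sample-and-aggregate [17] and the exponential mechanism [15]. Section 6 uses a hybrid argument, as does [8]. It also uses moment matching [19], which was applied to distributed privacy in [7], with priors in the style of the dual polynomials for OR [5]. The two-by-two computation in Theorem 12 is analogous to Tsirelson's bound [18]. To our knowledge, the merging argument of Theorem 3 and the operator inequality of Lemma 8 are new.

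## 3 Preliminaries

A stream $\sigma=\sigma(1),\dots,\sigma(T)$ has values in $\{0,\dots,N-1\}$. We write $LIS(\sigma)$ for the length of its longest strictly increasing subsequence and $\sigma[1,t]$ for its prefix of length $t$. Logarithms are in base 2, and $u_+=\max(u,0)$.

Patience Sorting [1] stores, for each $k$, the least value $x_k$ that ends an increasing subsequence of length $k$. A new value $p$ goes to pile $k=1+\max\{i:x_i<p\}$, where $x_0=-1$, and replaces $x_k$.

### 3.1 Pan-Privacy

An online algorithm starts from a random state $S_0$ in a countable set. It draws $S_t$ from a distribution that depends only on $t$, $S_{t-1}$ and $\sigma(t)$, and it draws its final output given $S_T$. Updates are atomic. Two streams are *neighbors* if they differ in one position. A random variable $V$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr_\sigma[V\in A]\le e^\varepsilon\Pr_{\sigma'}[V\in A]+\delta$ for all neighbors $\sigma,\sigma'$ and all sets $A$. We omit $\delta$ when it is zero.

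**Definition 1** (Privacy of the Memory). An algorithm is $(\varepsilon,\delta)$-*state-private* if $S_t$ is $(\varepsilon,\delta)$-differentially private for every $t$. It is $(\varepsilon,\delta)$-*pan-private* [2, 12] if, for every $t$, the pair formed by $S_t$ and the final output is $(\varepsilon,\delta)$-differentially private.

Our lower bounds assume only the weaker of the two properties.

**Definition 2** (Approximation). An algorithm is an $(\alpha,\kappa)$-*approximation* if on every stream, with probability at least $2/3$, its output $y$ satisfies $LIS(\sigma)/\alpha-\kappa\le y\le LIS(\sigma)+\kappa$.

**Statistical tools.** We use post-processing, the Chernoff bound, the local limit theorem for the binomial distribution, and group privacy. The last states that on streams differing in at most $r$ positions, the privacy inequality holds with $e^{\varepsilon r}$ and $re^{\varepsilon r}\delta$ in place of $e^\varepsilon$ and $\delta$.

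## 4 Private Patience Sorting

We keep a threshold $x_k$ for each pile, but we never overwrite it with a stream value. Instead, we decrease it by one whenever a noisy structure gives strong evidence that the pile has received a smaller value.

Let $K=\lceil\log((N+1)(T+1))\rceil$. The *clock* of pile $k$ at time $t$ is
$$(N-x_k)(T+1)+t,$$
which never decreases and stays below $2^K$. A value $p<x_k$ that reaches pile $k$ at time $t$ is represented by the pair
$$a=(N-x_k)(T+1)+t-1,\qquad b=(N-p)(T+1). \tag{1}$$
At a later clock value $z$, the threshold still exceeds $p$ exactly when $z<b$. The task of the pile is therefore to notice when its clock lies inside many intervals $(a,b)$.

### 4.1 Detectors

A *block of level* $\ell$ is a set $\{i2^\ell,\dots,(i+1)2^\ell-1\}$ of clock values. Let $\mathrm{lev}(a,b)$ be the least level of a block containing $a$ and $b$. A *class* is a power of two $d\le K$, and a *side* is either left or right.

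Each pile has one *detector* for every side, every class $d$, and every block $R$ whose level $\ell\le K$ is a positive multiple of $d$. The detector has *depth* $D=\min(2d,\ell)$. It stores a finite subtree of the infinite binary tree, containing the root.

Each node has a *range*. The root has range $R$. Down to depth $D$, the two children of a node take the two halves of its range. Below depth $D$, a node has the range of its parent. The *path* of $y\in R$ follows the ranges containing $y$ down to depth $D$ and then always turns left.

For $z\in R$, the *score* of a left detector is the number of its stored nodes whose range lies entirely below $z$. The score of a right detector counts those whose range lies entirely above $z$. The evidence of pile $k$ at $z$ is
$$Y_k(z)=\sum_{\text{detectors of pile }k\text{ with }z\in R}(\text{score}-2D)_+ .$$
This sum has at most $2\sum_dK/d\le4K$ terms.

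Trees grow by *pieces*. A piece at a node $v$ is a finite subtree with root $v$. In a left detector, a piece is $a$-*admissible* if none of its ranges lies entirely below $a$. In a right detector, every piece is admissible. A *random* admissible piece $P$ is drawn with probability proportional to $w(|P|)$, where
$$w(n)=16^{1-n}/n^2 .$$
There are at most $4^{n-1}$ pieces of size $n$ at a node, so the normalizing constant is finite. Whenever we draw a piece, the single node $v$ will be admissible, so this constant is at least 1.

**Algorithm 1** Private Patience Sorting, with failure probability $\beta\in(0,1)$

1. Set $\rho=\varepsilon/120$, $\tau=6K+\log(2/\beta)$, $x_0=-1$ and $x_1=\dots=x_N=N$. Give every detector a random $0$-admissible piece at its root.
2. For $t=1,\dots,T$:
   - **Route.** Let $p=\sigma(t)$ and $k=1+\max\{i:x_i<p\}$. *Sample* the element with probability $\rho$. Draw a uniform side and a uniform class $d$.
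   - **Insert.** If the element is sampled, $k\le N$ and $p<x_k$, define $a,b$ by (1). Put $j=\mathrm{lev}(a,b)-1$ and $\ell=d\lfloor j/d\rfloor$. Let $y=a$ for the left side and $y=b$ for the right side. If $\ell>0$, take the detector of pile $k$ with this side and class whose block has level $\ell$ and contains $y$. Attach a random $a$-admissible piece at the first missing node on the path of $y$.
   - **Test.** For every pile $k$: while $x_k>0$ and $Y_k((N-x_k)(T+1)+t)>\tau$, decrease $x_k$ by one.
   - **Report** $\hat L_t=\max\{k:x_k<N\}$.

**Algorithm Description.** The state consists of the thresholds, the trees and the past estimates. It does not record how the trees are divided into pieces. Since $\ell<\mathrm{lev}(a,b)$, the block used by an insertion contains only one of $a$ and $b$. Thus a left block lies entirely below $b$, and a right block lies entirely above $a$.

**Privacy Analysis.** The idea is that a new piece could equally have been part of an older one. The factor $1/n^2$ in $w$ makes the sum over all such explanations converge.

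**Theorem 3** (Privacy of the State). *Algorithm 1 is $\varepsilon$-state-private.*

*Proof.* Fix $\sigma[1,t-1]$, and let $\mu$ be the law of the state before step $t$. Fix the value $p$, the side and the class, and let $\mu'$ be the law after the Insert step when the element is sampled. We claim that
$$\mu'(\eta)\le112\,\mu(\eta)\quad\text{for every state }\eta. \tag{2}$$

Insertion does not change the thresholds. Hence $\eta$ determines whether a piece is attached and, if so, determines $a$, the detector and the path. If no piece is attached, then $\mu'(\eta)=\mu(\eta)$.

Otherwise, call the record of all random choices before step $t$ a *history*. Then
$$\mu'(\eta)\le\sum_{(h,P)}\Pr[h]\,w(|P|),$$
where the sum is over the histories $h$ and new pieces $P$ that together produce $\eta$. Let $v$ be the root of $P$, and let $P_0$ be the piece of $h$ that contains the parent of $v$. Define $h'$ by replacing $P_0$ with $P_0\cup P$. This is a valid history, in which all other choices have the same probabilities, for three reasons.

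- The piece $P_0$ was drawn at a clock value $a_0\le a$. An $a$-admissible piece is $a_0$-admissible, so $P_0\cup P$ could have been drawn instead.
- After $P_0$ was attached, no insertion in $h$ followed a path through $v$, since it would have filled $v$. So the presence of $P$ changes no later point of attachment.
- All earlier tests of this pile took place at clock values $z\le a$. In a left detector, no node of $P$ is counted at such a $z$. A right detector was not consulted at all, because its block lies above $a$. So no test changes.

Thus $h'$ produces $\eta$ before step $t$. With $n_0=|P_0|$ and $n=|P|$,
$$\frac{\Pr[h]\,w(n)}{\Pr[h']}=\frac{w(n_0)w(n)}{w(n_0+n)}=16\Big(\frac1{n_0}+\frac1n\Big)^2\le32\Big(\frac1{n_0^2}+\frac1{n^2}\Big).$$

Now fix $h'$. The merged piece must be the one containing the deepest stored node of the path. The node $v$ lies on the path inside this piece, and $P$ consists of $v$ and its descendants in the piece. Different choices of $v$ give different sizes $n$, while $n_0+n$ is fixed. The ratios over all preimages of $h'$ therefore sum to at most $64\sum_nn^{-2}<112$. Summing over $h'$ proves (2).

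Averaging over the sampling coin, the side and the class, the law after the Insert step lies between $(1-\rho)\mu$ and $(1+111\rho)\mu$ for every $p$. These bounds differ by a factor at most $e^{113\rho}\le e^\varepsilon$. For neighbors that differ at time $t$, earlier states have equal laws, and all later states are obtained by the same post-processing. □

**Utility Analysis.** We first show that noise alone does not move a threshold.

**Lemma 4** (No False Evidence). *With probability at least $1-\beta/2$, whenever a test finds $Y_k(z)>\tau$, some pair with $a<z<b$ has been inserted into pile $k$.*

*Proof.* Whatever the past, a random piece has at least $n\ge2$ nodes with probability at most $\sum_{i\ge n}4^{1-i}/i^2\le4^{1-n}$. Each node is the root of at most one piece. Generate the size of that piece from an independent uniform variable assigned to the node. This gives independent variables $\xi_v$ with $\Pr[\xi_v\ge n]=4^{1-n}$, such that a piece at $v$ has at most $\xi_v$ nodes. Note that $\mathbb E\,2^{\xi_v}=3$.

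Fix $k$ and $z$, and suppose that no inserted pair has $a<z<b$. Consider a left detector with $z\in R$. Every pair inserted there has $b>z$, and hence $a\ge z$. So the root of each of its pieces, including the initial one, has a range containing a value at least $z$.

If such a piece contains a counted node, the range of its root also contains a value below $z$. That range therefore contains $z$ and is larger than the range of the counted node. Hence the root is one of the $D$ nodes of depth less than $D$ on the path of $z$. The score is at most the sum $W$ of their $D$ variables $\xi_v$. Right detectors are symmetric.

We have $\mathbb E\,2^{(W-2D)_+}\le1+(3/4)^D\le2$, and different detectors use independent variables. So $\sum(W-2D)_+$ exceeds $\tau$ with probability at most $2^{4K-\tau}$. A union bound over at most $2^{2K}$ choices of $(k,z)$ completes the proof. □

Next we show that an increasing subsequence creates evidence. For $a<z<b$, we define a *designated* side and class. Let $j=\mathrm{lev}(a,b)-1$. The value $z$ shares a block of level $j$ with exactly one endpoint $y\in\{a,b\}$, and this endpoint gives the side. Put $i=\mathrm{lev}(y,z)$, so that $1\le i\le j$. The designated class is the power of two satisfying
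$$d\le j-i+1<2d .$$
With this choice, $\ell=d\lfloor j/d\rfloor\ge j-d+1\ge i$, and also $i>\ell-D$. Hence the detector used has $z\in R$, and no node of depth $D$ or more has both $y$ and $z$ in its range.

**Lemma 5** (Nested Intervals). *Let $a_1\le\dots\le a_n<z<b_n\le\dots\le b_1$. After the pairs $(a_s,b_s)$ have been inserted into pile $k$ with their designated sides and classes, $Y_k(z)\ge n-144K$.*

*Proof.* Each insertion adds a new node on the path of its endpoint $y$. Either this node is counted in the score, or its range contains $z$. The latter happens for at most $D$ nodes of a detector. A detector that receives $n'$ of the pairs thus contributes at least $n'-3D\ge n'-6d$. It suffices to show that, on each side, the classes of the detectors used sum to at most $12K$.

Fix a side. Along the sequence of pairs, both $i$ and $j$ are non-increasing. So none of the level intervals $[i,j]\subseteq[1,K]$ lies in the interior of another. Choose one such interval for each detector used.

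All these detectors contain $z$, so each is determined by $d$ and $\lfloor j/d\rfloor$. If a chosen interval of class $d$ contains the level $g$, then $g\le j\le g+2d-2$. Hence $g$ lies in at most three chosen intervals of each class.

Take a longest chosen interval $J$, of class $d$, and delete all chosen intervals that meet it. Each of them has class at most $d$ and contains an endpoint of $J$. Their classes sum to at most $2\cdot3\cdot2d\le12|J|$. Repeat with the remaining intervals. The intervals $J$ taken in this way are disjoint, so the total is at most $12K$. □

**Theorem 6** (Utility). *There is $B=O(\varepsilon^{-1}(K+\log(1/\beta))\log K)$ such that on every stream, with probability at least $1-\beta$, for all $t$,*
$$\hat L_t\le LIS(\sigma[1,t])\le B(\hat L_t+1).$$

*Proof.* Assume the event of Lemma 4. We show by induction that whenever $x_k<N$, an increasing subsequence of length $k$ ends at a value at most $x_k$. By the statement for pile $k-1$, every element routed to pile $k$ ends an increasing subsequence of length $k$. In particular $k\le N$. When $x_k$ is decreased at clock value $z$, some element $p$ routed to this pile has $z<b$, that is, $p<x_k$. So the statement survives the decrease. This proves the first inequality.

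For the second, let $\lambda\ge\rho/(2(1+\log K))$ be the probability that an element is sampled with a given side and class. Put
$$B=\lceil300(K+\log(2/\beta))/\lambda\rceil .$$
For each $t$, fix one longest increasing subsequence of $\sigma[1,t]$.

Given $z$, call an element *lucky* if it is sampled with the side and class designated for its triple $a<z<b$. If it has no such triple, use a fixed side and class in this definition. The triple is determined before the element's coins are tossed, so each element is lucky with probability $\lambda$ given the past. By the Chernoff bound, $B$ given elements include at least $\lambda B/2$ lucky ones, except with probability $e^{-\lambda B/8}$. There are at most $2^{3K}$ choices of $t$, of $z$, and of $B$ consecutive elements of the fixed subsequence. With probability at least $1-\beta/2$, the bound holds for all of them.

Thresholds never increase, so the pile indices along the subsequence never decrease. They are at most $\hat L_t+1$. It remains to show that no pile receives $B+1$ consecutive elements of the subsequence.

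Suppose that pile $k$ does, and that the last of them has value $p^*$ and arrives at time $t^*$. At that moment $x_k\ge p^*$, so $x_k$ exceeds the other $B$ values. In particular $x_k>0$. The Test step at time $t^*-1$ therefore ended with $Y_k(z)\le\tau$, where $z=(N-x_k)(T+1)+t^*-1$.

The other $B$ elements have nested pairs with $a<z<b$. Applying Lemma 5 to the lucky ones gives $Y_k(z)\ge\lambda B/2-144K>\tau$, a contradiction. □

**Space and Time Analysis.** A pile has $O(2^K)=O(NT)$ detectors, and a piece has constant expected size. The state thus holds $O(N^2T)$ nodes in expectation. Each pile performs at most $N+T$ tests, so the expected running time is polynomial in $N$ and $T$.

## 5 Extension: Output after the Intrusion

Theorem 3 protects the memory together with the estimates reported before the intrusion. It does not protect a later element from an intruder who has seen the noise and then reads later estimates. For a single final output, aggregation removes this restriction.

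**Theorem 7** (Pan-Private LIS). *There is an $\varepsilon$-pan-private $(O(\varepsilon^{-1}K\log^2K),\,1)$-approximation of the LIS, where $K=\lceil\log((N+1)(T+1))\rceil$.*

*Proof.* Run $m=\lceil4\ln(6(K+1))\rceil$ copies of Algorithm 1, with $\beta=1/(6m)$ and separate sources of randomness. Each element is sampled with probability $\rho$ and is then inserted into one uniformly random copy. All copies run their tests at every step, and no intermediate estimate is published.

At the end, let $g_c=\lfloor\log(\hat L_T^{(c)}+1)\rfloor$ for copy $c$. Choose $g\in\{0,\dots,K\}$ with probability proportional to $e^{u(g)/2}$, where
$$u(g)=\min\big(|\{c:g_c\le g\}|,\ |\{c:g_c\ge g\}|\big),$$
and output $2^g-1$.

Each copy samples at rate $\rho/m$. With probability at least $5/6$, all copies satisfy Theorem 6 with $B=O(\varepsilon^{-1}mK\log K)$. A median has $u\ge m/2$, whereas $u=0$ outside $[\min g_c,\max g_c]$. So $g$ lies in this range except with probability $(K+1)e^{-m/4}\le1/6$. The output then lies between $LIS(\sigma)/(2B)-1$ and $LIS(\sigma)$.

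For privacy, let the streams differ at time $s$ and let the intrusion occur at time $t$. The proof of Theorem 3 applies to the joint state, with the chosen copy fixed along with the side and class. If $s\le t$, the output is a post-processing of $S_t$, and we are done.

If $s>t$, fix all randomness except the sampling coin at time $s$ and the final choice of $g$. This fixes $S_t$. If element $s$ is not sampled, both streams give the same final state. Sampling it changes only one copy, which changes $u$ by at most 1 and each output probability by a factor at most $e$. The output probabilities for the two streams thus have ratio at most $(1-\rho+e\rho)/(1-\rho)\le e^\varepsilon$. □

## 6 Lower Bounds

Both hard streams consist of $G$ independent *gadgets*, placed in increasing disjoint ranges of values and followed by zeros. The LIS of the stream is then the sum of the LIS of its gadgets.

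We compare two distributions for a gadget. Suppose that, after any random prefix independent of the gadget, they lead to states at total variation distance at most $\eta$. Replacing the gadgets one at a time shows that the outputs on the two whole streams are at distance at most $G\eta$.

### 6.1 Approximation Ratio

A gadget will hide a short increasing run among many rows of noise. The main tool shows that planting a run with small probability $\theta$ affects the memory only to second order in $\theta$, even when $\theta$ is complex.

Let $Q$ be the law of a Markov chain $S_0,\dots,S_r$ with marginals $\mu_0,\dots,\mu_r$. Let $P$ be another law for this sequence, also with $S_0\sim\mu_0$. For $f\in L^2(\mu_0)$, let $\mathsf Qf$ and $\mathsf Pf$ be the densities with respect to $\mu_r$ of the measures $A\mapsto\mathbb E_Q[f(S_0);S_r\in A]$ and $A\mapsto\mathbb E_P[f(S_0);S_r\in A]$.

**Lemma 8** (Second-Order Growth). *Suppose that the law of each pair $(S_{t-1},S_t)$ under $P$ is at most $\Lambda\ge1$ times its law under $Q$. Then for all complex $\theta$ and $f$,*
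$$\|(1-\theta)\mathsf Qf+\theta\,\mathsf Pf\|_2^2\le(1+8r\Lambda|\theta|^2)\|f\|_2^2 .$$

*Proof.* Put $g_0=f$ and $g_t(S_t)=\mathbb E_Q[g_{t-1}(S_{t-1})\mid S_t]$. By the Markov property, $g:=g_r$ equals $\mathsf Qf$. Conditional expectations are orthogonal projections, so
$$\Delta:=\|f\|^2-\|g\|^2=\sum_{t=1}^r\mathbb E_Q|g_t(S_t)-g_{t-1}(S_{t-1})|^2 .$$
The hypothesis and the Cauchy–Schwarz inequality give $\mathbb E_P|g(S_r)-f(S_0)|^2\le r\Lambda\Delta$.

Let $h=\mathsf Pf-\mathsf Qf$. Since $S_0\sim\mu_0$ under $P$,
$$\langle h,g\rangle=\mathbb E_P\Big[f(S_0)\,\overline{(g(S_r)-f(S_0))}\Big]+\Delta .$$
As $\Delta\le\|f\|\sqrt\Delta$, it follows that $|\langle h,g\rangle|\le2\|f\|\sqrt{r\Lambda\Delta}$.

The law of $S_r$ under $P$ is at most $\Lambda\mu_r$. By Cauchy–Schwarz, $\|\mathsf Pf\|\le\sqrt\Lambda\|f\|$, so $\|h\|\le2\sqrt\Lambda\|f\|$. Therefore
$$\|g+\theta h\|^2\le\|f\|^2-\Delta+4|\theta|\|f\|\sqrt{r\Lambda\Delta}+4\Lambda|\theta|^2\|f\|^2 .$$
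The two middle terms sum to at most $4r\Lambda|\theta|^2\|f\|^2$. □

Privacy supplies the hypothesis of this lemma. Consider a *row* of $r$ positions, each of which has an *active* and an *inactive* value. Let $S_0,\dots,S_r$ be the states of an $(\varepsilon,\delta)$-state-private algorithm along the row, after an arbitrary random prefix. Under $Q$, the positions are active independently with probability $q$. In a *planted* row, all are active. Put $\Gamma=e^{\varepsilon r}$.

**Lemma 9** (Planted Row). *There is a process $P$ that satisfies the hypothesis of Lemma 8 with $\Lambda=4\Gamma r/q$. It follows the planted row until a possible switch, which occurs with probability at most $2r^2\Gamma\delta$.*

*Proof.* Let $\nu_t$ be the law of $S_t$ for the planted row. Call a state $s$ *bad* at time $t$ if $\nu_t(s)>2\Gamma\mu_t(s)$. Group privacy gives $\nu_t(\text{bad})\le\frac12\nu_t(\text{bad})+r\Gamma\delta$, so $\nu_t(\text{bad})\le2r\Gamma\delta$.

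Under $P$, follow the planted transitions. The first time one of them would enter a bad state, discard it and *switch* to the transitions of $Q$, for this step and the rest of the row. A union bound gives the stated probability of a switch.

At time $t$, the runs that have not switched have law at most $2\Gamma\mu_t$. The runs that switched at a given step $s\le t$ had law at most $2\Gamma\mu_{s-1}$ before that step, so they also have law at most $2\Gamma\mu_t$ at time $t$. Thus $S_{t-1}$ has law at most $2\Gamma r\mu_{t-1}$. A planted transition probability is at most $1/q$ times that of $Q$. Hence, given the past, a transition probability of $P$ is at most $1/q+1\le2/q$ times that of $Q$. □

We also need two priors on the planting rate.

**Lemma 10** (Matching Moments). *For $A\ge8$ and $k\ge1$, there are distributions $\pi_0,\pi_1$ on $[0,Ak^2]$ with equal moments up to order $k$, such that $\pi_0(\{0\})\ge1-7/A$ and $\pi_1([1,Ak^2])=1$.*

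*Proof.* Take the nodes $u_0=1$ and $u_j=Aj^2$ for $1\le j\le k$. Lagrange interpolation gives coefficients $c_j$ with $f(0)=\sum_jc_jf(u_j)$ for all polynomials $f$ of degree at most $k$. For $j\ge1$,
$$|c_j|=\frac1{Aj^2-1}\cdot\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{Aj^2}.$$
So $\sum_{j\ge1}|c_j|<7/A<1$, and $c_0>0$ because the coefficients sum to 1. Consider the signed measure with mass 1 at $0$ and mass $-c_j$ at each $u_j$. Its positive and negative parts have equal mass, and after normalization they are $\pi_0$ and $\pi_1$. □

**Theorem 11** (Ratio Lower Bound). *There are absolute constants $c,C>0$ with the following property. Let $N\ge T\ge C$, $0<\varepsilon\le1$, $\delta\le T^{-2}$ and $1\le\kappa\le T(\varepsilon/\log T)^C$. Every $(\varepsilon,\delta)$-state-private $(\alpha,\kappa)$-approximation of the LIS has*
$$\alpha\ge\frac c\varepsilon\log\frac T\kappa .$$

*Proof.* Set
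$$G=\lceil\kappa\rceil,\quad M=\lfloor\sqrt{T/G}\rfloor,\quad r=\Big\lfloor\frac{\ln M}{8\varepsilon}\Big\rfloor,\quad q=M^{-1/2},\quad k=\lceil\log T\rceil .$$
For $C$ large enough, $r\ge1$ and $M^{1/8}\ge80r^2k^2$. Also $\Gamma\le M^{1/8}$.

*The gadgets.* A gadget has $M$ rows, placed in decreasing disjoint ranges of $r+1$ values. Within its range, position $i$ of a row has value $i$ if active and $0$ if inactive. The $G$ gadgets use at most $GM^2\le T$ positions and values.

To draw a gadget of type $\iota\in\{0,1\}$, draw $u$ from the prior $\pi_\iota$ of Lemma 10 with $A=8r$, and put $\theta=5u/M$. Each row is independently planted with probability $\theta$, and is otherwise drawn from $Q$. Note that $\theta\le\frac12M^{-7/8}$.

*The two types have different LIS.* A gadget of type 1 has no planted row with probability at most $e^{-5}$. By Markov's inequality, a stream of type 1 has $LIS\ge Gr/2$ with probability at least $0.98$.

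In a gadget of type 0, we have $u=0$ except with probability $1/r$. Given $u=0$, some row has four or more active positions with probability at most $M(rq)^4\le1/r$. Outside these two events the gadget has LIS at most 4, and its LIS never exceeds $r$. So its expected LIS is at most 6. A stream of type 0 thus has $LIS\le300G$ with probability at least $0.98$.

*The two types are indistinguishable.* Fix a gadget and a random prefix. As reference measures, take the laws of the state when all rows of the gadget are drawn from $Q$. Let $\mathsf Q_i,\mathsf P_i$ be the operators given by Lemma 9 for row $i$, and define
$$F_i(\theta)=\big((1-\theta)\mathsf Q_i+\theta\mathsf P_i\big)\cdots\big((1-\theta)\mathsf Q_1+\theta\mathsf P_1\big)\mathbf 1,\qquad F_0=\mathbf 1 .$$
For $\theta\in[0,1]$, this is the density of the state after $i$ rows in the modified process, where planted rows follow $P$.

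We have $8r\Lambda M\le32r^2M^{13/8}\le M^{7/4}$. Lemma 8 therefore gives
$$\|F_i(\theta)\|_2\le\sqrt e<2\qquad\text{for all complex }|\theta|\le M^{-7/8}. \tag{3}$$
By Cauchy's estimate, the coefficient of $\theta^n$ in the polynomial $F_M$ has norm at most $2M^{7n/8}$. The two priors agree on the terms of degree at most $k$. So the two averages of $F_M(\theta)$ differ by at most $\sum_{n>k}2\cdot2^{-n}\le2/T$ in $L^2$, and hence in $L^1$.

The modified and true processes can be coupled to agree until the first switch. Let $\phi(s)\le1$ be the probability of a switch in row $i$, if that row is planted and starts from state $s$. By Lemma 9, the reference mean of $\phi$ is at most $2r^2\Gamma\delta$. By (3), the modified process switches in row $i$ with probability
$$\theta\langle F_{i-1}(\theta),\phi\rangle\le2\theta\sqrt{2r^2\Gamma\delta}.$$
The sum over all rows is at most $rM^{1/8}\sqrt{2\Gamma}/T\le\sqrt M/T$.

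Thus the two types of gadget lead to states at distance at most $3\sqrt M/T$. The outputs on the two streams are at distance at most $3G\sqrt M/T\le3M^{-3/2}<0.1$.

If $Gr/(2\alpha)-\kappa>300G+\kappa$, the approximation would distinguish the streams with advantage above $0.3$. Since $\kappa\le G$, we conclude that $\alpha\ge r/604=\Omega(\varepsilon^{-1}\log(T/\kappa))$. □

### 6.2 Additive Error

Theorem 11 already excludes purely additive error below $T/\mathrm{polylog}\,T$. A direct argument gives a single logarithm. It rests on the fact that a private memory loses a constant fraction of its correlation with a parity each time it compares two elements.

**Theorem 12** (Additive Lower Bound). *Let $N\ge T$, $0<\varepsilon\le1$ and $\delta\le T^{-2}$. Every $(\varepsilon,\delta)$-state-private $(1,\kappa)$-approximation of the LIS has $\kappa=\Omega(T/\log T)$.*

*Proof.* Let $n=\Theta(\log T)$ be a multiple of 4 with $0.99^n\le T^{-2}$, and let $G=\lfloor T/(4n)\rfloor$. Up to a shift of values, a gadget is a fixed increasing run of $5n/4$ values above $2n$, followed by the pairs $(2i+a_i,\,2i+b_i)$ for $0\le i<n$. Here $a_i$ and $b_i$ are bits.

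Let $y_i=1$ if $a_i<b_i$ and $y_i=0$ otherwise, and put $X=\sum_iy_i-n/4$. The gadget has LIS $5n/4+X_+$. Unless stated otherwise, the bits are uniform and independent.

*Loss of correlation.* Let $S_{\rm end}$ be the state after the gadget. We claim that if $|\omega-\pi|\le0.04$, then
$$\sum_s\big|\mathbb E[e^{\mathrm i\omega X};S_{\rm end}=s]\big|\le0.99^n+2n\delta. \tag{4}$$

Consider one pair, with bits $a,b$ and indicator $y$. Let $S,S',S''$ be the states before, between and after its two elements. Put $p_v=\Pr[a=v\mid S']$, and call $S'$ *good* if $p_0,p_1\le0.9$. Privacy gives
$$\Pr[p_v>0.9\mid a=v]\le\tfrac e9\Pr[p_v>0.9\mid a=v]+\delta .$$
It follows that $S'$ is good except with probability $2\delta$.

Define $Zf(S'')=\mathbb E[f(S)e^{\mathrm i\omega y}\mathbf 1_{\rm good}\mid S'']$. Given $S'$, the pairs $(S,a)$ and $(b,S'')$ are independent, and $b$ is uniform. Write $f_a=\mathbb E[f(S)\mid S',a]$ and $g_b=\mathbb E[g(S'')\mid S',b]$. Then
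$$\langle Zf,g\rangle=\mathbb E\Big[\mathbf 1_{\rm good}\sum_{a,b}H_{ab}\,\big(\sqrt{p_a}f_a\big)\big(\overline{g_b}/\sqrt2\big)\Big],\qquad H_{ab}=\sqrt{p_a/2}\;e^{\mathrm i\omega y(a,b)} .$$
At $\omega=\pi$, the rows of $H$ are orthogonal and have lengths $\sqrt{p_a}<0.95$. Moving $\omega$ by at most $0.04$ changes one entry by at most $0.04$, so $\|H\|\le0.99$. The inequalities of Jensen and Cauchy–Schwarz give $\|Z\|\le0.99$.

By the Markov property, applying these $n$ operators in turn to $\mathbf 1$ gives $\mathbb E[e^{\mathrm i\omega\sum y_i}\mathbf 1_{\text{all good}}\mid S_{\rm end}]$. Its $L^2$ norm, and hence its $L^1$ norm, is at most $0.99^n$. Removing the indicator costs at most $2n\delta$, which proves (4).

*The two distributions.* For integers $j$, let
$$u(j)=(-1)^j\Big(\frac{\sin(j/100)}{j/100}\Big)^4,\qquad\psi(j)=u(j+1)-2u(j)+u(j-1),$$
with $u(0)=1$. Then $\psi(j)=O(j^{-4})$, and summation by parts gives
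$$\sum_j\psi(j)=0,\qquad\sum_j\psi(j)\,j_+=1 .$$
Moreover, $\psi(j)=\mathbb E_\omega[(2\cos\omega-2)e^{\mathrm i\omega j}]$, where $\omega-\pi$ is a sum of four independent uniform variables on $[-0.01,0.01]$.

Let $\psi_+,\psi_-$ be the positive and negative parts of $\psi$, and let $\zeta>0$ be their common sum. Put $m_\pm=\mathbb E\,\psi_\pm(X)$. Define $P_\pm$ by reweighting the uniform bits by $\psi_\pm(X)/m_\pm$.

By the local limit theorem, $\sqrt n\Pr[X=j]$ is uniformly bounded and tends to the same positive constant for every $j$. Dominated convergence gives
$$m_\pm=\Theta(n^{-1/2}),\qquad\mathbb E_{P_+}X_+-\mathbb E_{P_-}X_+\to1/\zeta .$$

Let $\nu_\pm$ be the laws of $S_{\rm end}$ under $P_\pm$. By (4), $\|m_+\nu_+-m_-\nu_-\|_1=O(n/T^2)$, and this also bounds $|m_+-m_-|$. Hence $\|\nu_+-\nu_-\|_1=O(n^{3/2}/T^2)$. The outputs on the two streams of $G$ gadgets are therefore at distance $o(1)$.

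On the other hand, the expected LIS of these streams differ by $(1-o(1))G/\zeta$, and the standard deviations are at most $n\sqrt G=o(G)$. An estimate with error $G/(4\zeta)$ would distinguish them. So $\kappa=\Omega(G)=\Omega(T/\log T)$. □

## 7 Summary of Results

Table 1 compares the privacy models.

**Table 1:** Results for $T\le N\le T^{O(1)}$, $1/\mathrm{polylog}\,T\le\varepsilon\le1$ and constant failure probability. The lower bounds allow $\delta\le T^{-2}$.

| What is protected | Ratio | Additive error | Source |
|---|---|---|---|
| One output | $1$ | $O(1/\varepsilon)$ | [10] |
| All outputs | $1+\gamma$, for constant $\gamma$ | $\mathrm{polylog}\,T$ | [13, 14] |
| One state and all earlier outputs | $O(\varepsilon^{-1}\log T\log\log T)$ | $1$ | Theorems 3, 6 |
| One state and the final output | $O(\varepsilon^{-1}\log T(\log\log T)^2)$ | $1$ | Theorem 7 |
| One state (lower bound) | $\Omega(\varepsilon^{-1}\log T)$ | even with $T^{0.99}$ | Theorem 11 |
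| One state (lower bound) | $1$ | $\Omega(T/\log T)$ | Theorem 12 |

In this range, the optimal pan-private ratio is $\varepsilon^{-1}\log T$ up to a factor $O((\log\log T)^2)$. Raising the additive error from 1 to $T^{0.99}$, or passing from pure privacy to $\delta=T^{-2}$, cannot improve the ratio by more than this factor.

## 8 Conclusions

In this paper, we studied the computation of the LIS by algorithms whose memory must be private. We showed that Patience Sorting can be protected at nearly logarithmic cost, and that on large alphabets no pan-private algorithm avoids a logarithmic loss.

Several questions remain open. We have not removed the $\log\log$ factors, which come from guessing the class of an insertion and from aggregating copies. We do not know whether the same ratio is possible in sublinear memory, or for continual estimates that remain private after an intrusion. Finally, Theorem 12 leaves open whether a purely additive error $o(T)$ can be achieved.
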